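# OPTIMAL PENALTIES FOR CONVERTING APPROXIMATE TO PROBABILISTIC DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate differential privacy (ADP) implies probabilistic differential privacy (PrDP) only with weaker parameters. Guingona, Kolesnikov, Nierwinski, and Schweitzer gave lower bounds on the necessary penalties. We find the exact penalties, first for the algorithm itself and then when it may be replaced by any algorithm of which it is a post-processing. For the second problem, we give a formula for the least $K$ such that, for all $\delta$, every $(\varepsilon,\delta)$-ADP algorithm is a post-processing of an $(\hat\varepsilon,K\delta)$-PrDP algorithm. With no penalty on $\varepsilon$, the optimal factor is $1/(1-e^{-\varepsilon})$. For every fixed $K\ge1$, the optimal $\hat\varepsilon$ is asymptotic to an explicit constant divided by $\ln(1/\varepsilon)$ as $\varepsilon\to0$.

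## 1. Introduction

Differential privacy [4] limits how much the output of an algorithm can reveal about one record of its input. Two of its relaxations add a second parameter $\delta$. In *approximate differential privacy* (ADP) [3], $\delta$ is an additive slack. In *probabilistic differential privacy* (PrDP) [11], it bounds the probability that the privacy loss exceeds $\varepsilon$. PrDP implies ADP with the same parameters. The converse holds with penalties, as shown by Kasiviswanathan and Smith [9] and by Zhao et al. [15]. Their conversions are still the ones used in recent work [13, 14].

Guingona et al. [6] asked how large the penalties must be. By [15], $(\varepsilon,\delta)$-ADP implies $(\hat\varepsilon,g(\delta))$-PrDP when $\hat\varepsilon\ge\varepsilon-\ln(1-\delta/g(\delta))$. The main theorem of [6] gives counterexamples when $\hat\varepsilon<\varepsilon+\ln(1+x/g(x))$ for all small $x$. That paper also shows that neither parameter can be kept fixed, and that $g(\delta)=O(\delta)$ prevents $\hat\varepsilon$ from tending to zero with $\varepsilon$.

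An elementary argument closes the gap between these two bounds (Proposition 3.1). However, counterexamples of this kind need not obstruct the conversion of an ADP algorithm into an equally useful PrDP algorithm. PrDP is not preserved by post-processing [12], so an algorithm may acquire it by releasing *more* information. Call $\mathcal N$ a *refinement* of $\mathcal M$ if $\mathcal M$ is a post-processing of $\mathcal N$. Which penalties are necessary for every refinement?

The closest earlier result is due to Kairouz, Oh, and Viswanath [7]. They show that every $(\varepsilon,\delta)$-ADP algorithm with *two* inputs is a post-processing of a four-output randomized response, which is $(\varepsilon,\delta)$-PrDP. Thus no penalty is needed for a single pair of datasets. Their refinement depends on the pair, whereas we need one algorithm that serves all adjacent pairs. The opposite approach, which bounds the failure probability after every post-processing, is taken in [10] and, for another leakage measure, in [13]. We know of no earlier answer to our question.

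We determine the optimal multiplicative penalty on $\delta$ for all $0<\varepsilon\le\hat\varepsilon$. In particular:

(1) Every $(\varepsilon,\delta)$-ADP algorithm has an $(\varepsilon,\delta/(1-e^{-\varepsilon}))$-PrDP refinement, and the factor is optimal. The known conversion needs $2\varepsilon$ to reach this failure probability.

(2) Every $(\varepsilon,\delta)$-ADP algorithm has an $(\hat\varepsilon,\delta)$-PrDP refinement with $\hat\varepsilon=(c+o(1))/\ln(1/\varepsilon)$ as $\varepsilon\to0$. The constant $c\approx1.15$ is optimal.

(3) If the penalty on $\delta$ is any constant factor, then $\hat\varepsilon$ must be of order at least $1/\ln(1/\varepsilon)$, whatever refinement is used. We find the sharp constant for each factor.

As in [6], the domain may carry any integer-valued metric, and the sharp lower bounds in (2) and (3) use this freedom. For bit strings with the Hamming metric, we prove a lower bound of order $1/\ln^2(1/\varepsilon)$. We do not determine the exact order in that special case.

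## 2. Background

We use the setting of [6]. A *randomized algorithm* $\mathcal M$ with domain $A$ and countable range $B$ assigns to each $a\in A$ a probability mass function $p_a$ on $B$. The domain has an integer-valued metric, and inputs at distance at most 1 are *adjacent*. We write $x_+=\max(x,0)$.

**Definition 2.1.** The algorithm $\mathcal M$ is $(\varepsilon,\delta)$-*ADP* if $p_a(Y)\le e^\varepsilon p_{a'}(Y)+\delta$ for all $Y\subseteq B$ and all adjacent $a,a'$. Equivalently,
$$\sum_{b\in B}\big(p_a(b)-e^\varepsilon p_{a'}(b)\big)_+\le\delta$$
for all adjacent $a,a'$. It is $(\varepsilon,\delta)$-*PrDP* if, for all adjacent $a,a'$,
$$\sum_{b\in B}p_a(b)\,\mathbf 1\{p_a(b)>e^\varepsilon p_{a'}(b)\}\le\delta .$$

This is the one-tailed form of PrDP used in [6]. We also allow algorithms $\mathcal N$ given by densities $f_a$ with respect to a $\sigma$-finite measure $\nu$. For these, the sums become integrals.

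**Definition 2.2.** An algorithm $\mathcal N$ with domain $A$ is a *refinement* of $\mathcal M$ if there is a Markov kernel $Q$, not depending on the input, such that
$$p_a(b)=\int Q(b\mid\omega)f_a(\omega)\,d\nu(\omega)\qquad\text{for all }a\in A,\ b\in B.$$

Every algorithm refines itself, so ruling out PrDP refinements is stronger than ruling out PrDP. Since post-processing preserves ADP, an algorithm with an $(\hat\varepsilon,\hat\delta)$-PrDP refinement is $(\hat\varepsilon,\hat\delta)$-ADP. Binary randomized response therefore shows that a general conversion with $\hat\delta\to0$ requires $\hat\varepsilon\ge\varepsilon$.

Throughout the paper,
$$\rho=e^{-\varepsilon},\qquad\lambda=e^{\hat\varepsilon},\qquad\theta=1-1/\lambda .$$

## 3. Results

This section states the results and describes the ideas behind them. Complete proofs are in Section 4. We first settle the problem in which the algorithm is left unchanged.

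**Proposition 3.1.** *Let $\varepsilon,\hat\varepsilon>0$ and $0<\delta<1$. Every $(\varepsilon,\delta)$-ADP algorithm is $(\hat\varepsilon,\hat\delta)$-PrDP if and only if*
$$\hat\delta\ge\min\left\{1,\ \frac{\delta}{(1-e^{\varepsilon-\hat\varepsilon})_+},\ \frac{e^\varepsilon-1+\delta}{e^\varepsilon-e^{-\hat\varepsilon}}\right\},$$
*where $\delta/0=\infty$.*

If $\delta<g(\delta)\to0$, the implication to $(\hat\varepsilon,g(\delta))$-PrDP therefore fails, for small $\delta$, exactly when $\hat\varepsilon<\varepsilon-\ln(1-\delta/g(\delta))$. This is the sharp form of [6, Theorem 3.3]. It is a short consequence of the hypothesis-testing description of ADP in [7].

For our main result, define $h_1=0$ and, for $n\ge2$,
$$h_n=\theta(1-\rho^{n-1})+\min_{\substack{j+k=n\\ j,k\ge1}}\left(\frac{h_j}{\lambda}+\rho^jh_k\right).\tag{1}$$
Put
$$K^*=K^*(\varepsilon,\hat\varepsilon)=\sup_{n\ge2}\frac{1-\lambda\rho^n}{h_n}.$$

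**Theorem 3.2.** *Let $0<\varepsilon\le\hat\varepsilon$.*

*(1) For every $\delta\ge0$, every $(\varepsilon,\delta)$-ADP algorithm has an $(\hat\varepsilon,K^*\delta)$-PrDP refinement. If the domain is finite, the refinement can be taken to have countable range.*

*(2) For every $K<K^*$ and every sufficiently small $\delta>0$, there is an $(\varepsilon,\delta)$-ADP algorithm with finite domain and range that has no $(\hat\varepsilon,K\delta)$-PrDP refinement.*

Part (1) is proved by replacing each output probability with a random power of $\lambda$, without bias.

**Lemma 3.3.** *Let $0<\varepsilon\le\hat\varepsilon$. There is a random function $G:[0,\infty)\to\{0\}\cup\{\lambda^j:j\in\mathbb Z\}$ such that, for all $p,q\ge0$,*
$$\mathbb E\,G(p)=p\qquad\text{and}\qquad\mathbb E\big[G(p)\mathbf 1\{G(p)>\lambda G(q)\}\big]\le K^*(p-e^\varepsilon q)_+ .$$

Likelihood ratios confined to a geometric grid are familiar from staircase mechanisms [5, 8], from the factorization of pure locally private mechanisms [1], and from the discretization of the privacy loss of a single pair [2]. For $\hat\varepsilon=\varepsilon$, our $G$ comes from the standard device of a randomly shifted geometric grid. For $\hat\varepsilon>\varepsilon$, its steps have unequal widths on the logarithmic scale, governed by (1). The construction uses the values $p_a(b)$, and we make no claim of computational efficiency.

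The lower bounds use the following lemma, which relates the failures of a refinement on different pairs of inputs.

**Lemma 3.4.** *Suppose $\mathcal M$ has an $(\hat\varepsilon,\hat\delta)$-PrDP refinement. Then there are functions $H,V$ on $A\times A\times B$ such that:*

*(1) $(p_a(b)-\lambda p_{a'}(b))_+\le H(a,a',b)\le V(a,a',b)\le p_a(b)$;*

*(2) $\sum_bV(a,a',b)\le\hat\delta$ whenever $a,a'$ are adjacent;*

*(3) for all $m\ge1$, $a_0,\dots,a_m\in A$, and $b\in B$,*
$$H(a_0,a_m,b)\le(1-\lambda^{1-m})V(a_0,a_m,b)+\sum_{i=1}^m\lambda^{i-m}H(a_{i-1},a_i,b).$$

The minimizing splits in (1) describe a triangulated polygon. To prove Theorem 3.2(2), we apply the lemma to its triangles. We then embed the polygon in a domain so symmetric that each adjacent pair plays the role of every edge, for different outputs. All the failures are thus charged to a single allowance $\hat\delta$.

We next evaluate $K^*$. For $0\le u<1$, let $v(u)$ be the positive solution of
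$$e^{-v}+e^{-(1-u)v}=1,$$
and let $I(x)=\int_0^xv(u)\,du$. Numerically, $I(1)\approx1.15$.

**Theorem 3.5.** *(1) $K^*(\varepsilon,\varepsilon)=1/(1-e^{-\varepsilon})$.*

*(2) Up to absolute constant factors, for all $0<\varepsilon\le\hat\varepsilon$,*
$$K^*(\varepsilon,\hat\varepsilon)\asymp1+\frac{1}{\hat\varepsilon\ln(2\hat\varepsilon/\varepsilon)}.$$

*(3) For every fixed $K\ge1$, as $\varepsilon\to0$,*
$$\inf\{\hat\varepsilon\ge\varepsilon:K^*(\varepsilon,\hat\varepsilon)\le K\}=\frac{I(1/K)+o(1)}{\ln(1/\varepsilon)}.$$

Theorems 3.2 and 3.5 give the three statements in the introduction. Our last result concerns the usual adjacency relations.

**Theorem 3.6.** *(1) For $\hat\varepsilon=\varepsilon$, the algorithm in Theorem 3.2(2) can be taken to act on one-record datasets, so that all inputs are adjacent.*

*(2) Let $0<\varepsilon\le\hat\varepsilon\le1/25$ and $r=\lceil\log_2(2\hat\varepsilon/\varepsilon)\rceil$. There is an $m$ such that, for every sufficiently small $\delta>0$, some $(\varepsilon,\delta)$-ADP algorithm on $\{0,1\}^m$ with the Hamming metric has no $\big(\hat\varepsilon,\delta/(30r\sqrt{\hat\varepsilon})\big)$-PrDP refinement.*

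In particular, even on bit strings, a fixed factor $K$ forces $\hat\varepsilon\ge(30K\log_2(1/\varepsilon))^{-2}$ for small $\varepsilon$. The cube has no triangles, so the proof applies Lemma 3.4 to longer paths.

## 4. Proofs

*Proof of Proposition 3.1.* Let $\delta^*$ be the stated minimum. For adjacent $a,a'$, let $Y=\{b:p_a(b)>\lambda p_{a'}(b)\}$, $p=p_a(Y)$, and $q=p_{a'}(Y)$. Then $q\le p/\lambda$. Applying ADP to $Y$ and to its complement gives
$$p\le e^\varepsilon q+\delta,\qquad1-q\le e^\varepsilon(1-p)+\delta.\tag{2}$$
Hence $p\le\delta^*$.

Conversely, let $\hat\delta<p<\delta^*$. Both inequalities in (2) are strict at $q=p/\lambda$, so they hold for some positive $q<p/\lambda$. The two-input algorithm with distributions $(p,1-p)$ and $(q,1-q)$ is $(\varepsilon,\delta)$-ADP, since the remaining inequalities follow from $q<p$. Its first output shows that it is not $(\hat\varepsilon,\hat\delta)$-PrDP. □

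From now on, $0<\varepsilon\le\hat\varepsilon$. We have $h_n\ge\theta(1-\rho)$ for $n\ge2$. Taking $k=1$ in (1) gives $h_n\le1$ by induction. Thus $1\le K^*<\infty$. Put
$$\mu=\lambda\rho\ge1,\qquad\kappa=\theta/\mu,\qquad z^*=1/K^*,\qquad S(z)=\inf_{n\ge1}(h_n+\lambda\rho^nz)\quad(z\ge0).$$
The function $S$ is concave, nondecreasing, and $\mu$-Lipschitz, with $S(0)=0$. Let $R$ be its right derivative divided by $\lambda$. Then $R$ is nonincreasing and $0\le R\le\rho$.

**Lemma 4.1.** *We have $S(z)\ge z$ if and only if $z\le z^*$, and $S(z^*)=z^*$. Moreover, $R=\rho$ on $[0,\kappa)$, and for all $z\ge0$,*
$$S(z+\kappa)=\theta+S(S(z))/\lambda,\qquad R(z+\kappa)=R(z)R(S(z)).\tag{3}$$

*Proof.* The inequality $S(z)\ge z$ says that $h_n\ge(1-\lambda\rho^n)z$ for all $n$. For $n=1$ this is automatic, and the remaining conditions say that $z\le z^*$. Continuity gives $S(z^*)=z^*$.

By (1) and the identity $\theta\rho^{n-1}=\lambda\rho^n\kappa$,
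$$\theta+\frac{S(S(z))}{\lambda}=\theta+\inf_{j,k\ge1}\left(\frac{h_j}{\lambda}+\rho^jh_k+\lambda\rho^{j+k}z\right)=\inf_{n\ge2}\big(h_n+\lambda\rho^n(z+\kappa)\big).$$
The missing term $n=1$ equals $\theta+\mu z$. It does not lower the infimum, because $S(S(z))/\lambda\le\mu^2z/\lambda\le\mu z$. This proves the first identity in (3), and taking right derivatives gives the second. Finally, $S(\kappa)=\theta=\mu\kappa$ forces $R=\rho$ on $[0,\kappa)$. □

*Proof of Lemma 3.3.* Let $X=[0,z^*)\times(0,\infty)$, and let $z_0\le z^*$ be the least point with $S(z_0)=z^*$. Then $R>0$ on $[0,z_0)$, $R=0$ on $[z_0,z^*)$, and $S$ maps $[0,z_0)$ bijectively onto $[0,z^*)$. Hence
$$\Phi(z,x)=\big(S(z),\,x/R(z)\big)$$
is a Borel bijection from $[0,z_0)\times(0,\infty)$ onto $X$. Since $S'=\lambda R$ almost everywhere, Fubini's theorem and a change of variables show that $\Phi$ multiplies area by $\lambda$.

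Attach to $(z,x)\in X$ the interval $[x,x/R(z))$, where $x/0=\infty$. Continue each orbit of $\Phi$ backward indefinitely and forward as long as it is defined. Consecutive intervals along an orbit abut. Since $R\le\rho<1$, these intervals partition $(0,\infty)$. Therefore, for each $p>0$, every orbit meets
$$D_p=\{(z,x)\in X:pR(z)<x\le p\}$$
exactly once. The area of $D_p$ is $p\int_0^{z^*}(1-R)=p\theta z^*$.

Choose $\omega$ uniformly from $D_1$. Let $j_p$ be the integer with $\Phi^{j_p}\omega\in D_p$, and set $G(p)=\lambda^{j_p}$ and $G(0)=0$. The map $\omega\mapsto\Phi^{j_p}\omega$ is a bijection from $D_1$ onto $D_p$. On the set where $j_p=j$, it multiplies area by $\lambda^j$. Thus $\mathbb E\,G(p)=p$. As $K^*\ge1$, this also proves the required inequality when $p=0$ or $q=0$.

Let $p,q>0$. The event $G(p)>\lambda G(q)$ means that $j_q\le j_p-2$. Equivalently, the point $(z,x)=\Phi^{j_p-1}\omega$ has $x>q$. Also, $\Phi(z,x)\in D_p$ exactly when $pR(z)R(S(z))<x\le pR(z)$. Using (3), we obtain
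$$\begin{aligned}\theta z^*\,\mathbb E\big[G(p)\mathbf 1\{G(p)>\lambda G(q)\}\big]&=\lambda\int_0^{z^*}\Big[(pR(z)-q)_+-(pR(z+\kappa)-q)_+\Big]dz\\&\le\lambda\int_0^\kappa(pR(z)-q)_+\,dz\\&=\theta\,(p-e^\varepsilon q)_+ .\end{aligned}$$
Dividing by $\theta z^*$ finishes the proof. □

*Proof of Lemma 3.4.* With the notation of Definition 2.2, set
$$H(a,a',b)=\int Q(b\mid\cdot)\,(f_a-\lambda f_{a'})_+\,d\nu,\qquad V(a,a',b)=\int Q(b\mid\cdot)\,f_a\mathbf 1\{f_a>\lambda f_{a'}\}\,d\nu .$$
Properties (1) and (2) follow from the definitions. For (3), use the identity
$$f_{a_0}-\lambda f_{a_m}=(1-\lambda^{1-m})f_{a_0}+\sum_{i=1}^m\lambda^{i-m}(f_{a_{i-1}}-\lambda f_{a_i}).$$
Integrate it against $Q(b\mid\cdot)\,d\nu$ over $\{f_{a_0}>\lambda f_{a_m}\}$, and bound each summand by its positive part. □

*Proof of Theorem 3.2.* (1) Write $G_\omega$ for the function in Lemma 3.3. On input $a$, let $\mathcal N$ output $(b,\omega)$ with density $G_\omega(p_a(b))$, relative to counting measure times the law of $\omega$. Since $\mathbb E\,G(p)=p$, discarding $\omega$ recovers $\mathcal M$. For adjacent $a,a'$, the probability that the likelihood ratio exceeds $\lambda$ is at most
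$$K^*\sum_b\big(p_a(b)-e^\varepsilon p_{a'}(b)\big)_+\le K^*\delta .$$
If $A$ is finite, release the vector $(G_\omega(p_{a'}(b)))_{a'\in A}$ in place of $\omega$. It takes countably many values, and all likelihood ratios are unchanged.

(2) We may assume $K>0$. Fix $n\ge2$ with $(1-\lambda\rho^n)/h_n>K$.

*The polygon.* Start with the pair $(0,n)$, of weight 1. Given a pair $(i,i')$ of weight $w$ with $i'-i\ge2$, choose $j$ attaining the minimum in (1) for $h_{i'-i}$. Split the pair into $(i,i+j)$, of weight $w/\lambda$, and $(i+j,i')$, of weight $w$. Continue until no further split is possible, and let $\mathcal E$ be the set of all pairs that occur.

For $e\in\mathcal E$ of weight $w$, put $c_e=\theta w$ if $e$ was split and $c_e=w$ otherwise. For $e=(i,i')$, put $d_e=\rho^i-\rho^{i'-1}\ge0$. By (1) and induction on $i'-i$, the sum of $c_fd_f$ over $e$ and its descendants is $w\rho^ih_{i'-i}$. In particular,
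$$\sum_{e\in\mathcal E}c_ed_e=h_n.\tag{4}$$
Apply Lemma 3.4(3) with $m=2$ at every split, and use $H\le V$ on the unsplit pairs. For any inputs $a^0,\dots,a^n$ and any output $b$, this gives
$$H(a^0,a^n,b)\le\sum_{e=(i,i')\in\mathcal E}c_eV(a^i,a^{i'},b).\tag{5}$$

*The domain.* Call $i,i'\in\{0,\dots,n\}$ *linked* if they are equal or form a pair in $\mathcal E$ in some order. Let $\tau$ be a probability distribution on pairwise linked triples that is rational, positive on every such triple, and invariant under permuting the three entries. Let $\pi$ be the joint law of two entries. It is symmetric and supported on linked pairs.

We can choose $\tau$ so that the numbers $\pi(e)$, $e\in\mathcal E$, are arbitrarily close to being proportional to $c_e$. Indeed, for each $e=(i,i')$, give mass $c_e$ to each of the six nonconstant triples in $\{i,i'\}^3$, then normalize and perturb. By (4), we may therefore assume that
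$$\Gamma=\max_{e\in\mathcal E}\frac{c_e}{\pi(e)}\quad\text{and}\quad\delta_0=\sum_{e\in\mathcal E}\pi(e)d_e>0\quad\text{satisfy}\quad\frac{1-\lambda\rho^n}{\Gamma\delta_0}>K.\tag{6}$$

Define a random map $\sigma$ from $\{0,\dots,n\}$ to itself. First draw $(\sigma(0),\sigma(n))$ from $\pi$. Whenever $(i,i')$ is split at $i''$, draw $\sigma(i'')$ from the conditional law under $\tau$ of the third entry given $(\sigma(i),\sigma(i'))$. By induction, $(\sigma(i),\sigma(i'))$ has law $\pi$ for every $(i,i')\in\mathcal E$. The law of $\sigma$ is rational and gives positive probability to the identity. It is therefore the uniform law on a list $\sigma_1,\dots,\sigma_N$, with repetitions, in which $\sigma_1$ is the identity.

Put $a^i=(\sigma_1(i),\dots,\sigma_N(i))$, and let $A$ be the set of rearrangements of $a^0$. Give distinct $a,a'\in A$ distance 1 if the empirical distribution of the pairs $(a_b,a'_b)$, $1\le b\le N$, is $\pi$. Give them distance 2 otherwise. This is a metric. Every $a^i$ lies in $A$, and $a^i,a^{i'}$ are at distance 1 for $(i,i')\in\mathcal E$.

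*The algorithm.* For $0<\delta\le\delta_0$, put $\gamma=\delta/\delta_0$ and
$$p_a(b)=\gamma\rho^{a_b}/N\qquad(1\le b\le N).$$
Place the remaining probability, which does not depend on $a$, on one extra output. For $a,a'$ at distance 1,
$$\sum_b\big(p_a(b)-e^\varepsilon p_{a'}(b)\big)_+=\gamma\sum_{e\in\mathcal E}\pi(e)d_e=\delta .$$
So the algorithm is $(\varepsilon,\delta)$-ADP.

Suppose it has an $(\hat\varepsilon,\hat\delta)$-PrDP refinement. For $e\in\mathcal E$, let $\bar V_e$ be the mean of $V(a,a',b)$ over triples with $a,a'$ at distance 1 and $(a_b,a'_b)=e$. Each pair at distance 1 has exactly $N\pi(e)$ such indices $b$. By Lemma 3.4(2),
$$\sum_{e\in\mathcal E}N\pi(e)\bar V_e\le\hat\delta .$$
For each $e$, these triples form a single orbit under permutations of the $N$ coordinates. Apply a uniformly random permutation to $a^0,\dots,a^n$ and to the index $b=1$, and average (5). By Lemma 3.4(1),
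$$\frac{\gamma(1-\lambda\rho^n)}{N}\le\sum_{e\in\mathcal E}c_e\bar V_e\le\frac{\Gamma\hat\delta}{N}.$$
Now (6) gives $\hat\delta>K\delta$. □

*Proof of Theorem 3.5.* (1) If $\hat\varepsilon=\varepsilon$, then $1-\lambda\rho^n=1-\rho^{n-1}$. Also, $h_n\ge\theta(1-\rho^{n-1})$, with equality at $n=2$. Hence $K^*=1/\theta$.

We collect some facts for the other two parts. By Theorem 3.2, $K^*$ is nondecreasing in $\varepsilon$ and nonincreasing in $\hat\varepsilon$. The function $v$ is continuous and increasing, with $v(0)=\ln2$ and $v(1/2)<1$. Its defining equation gives $1-u=-\ln(1-e^{-v})/v\le3e^{-v}$, so $I(1)<\infty$.

Let $\ell=-\ln R$, with values in $[\varepsilon,\infty]$. This function is nondecreasing, equals $\varepsilon$ on $[0,\kappa)$, and satisfies
$$\ell(z+\kappa)=\ell(z)+\ell(S(z)).\tag{7}$$
We need three estimates.

(a) By concavity, $S(z)\ge\lambda e^{-\ell(z)}z$. So $\ell(z)\le\hat\varepsilon$ implies $z\le z^*$. In particular, $\kappa\le z^*$.

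(b) If $z\le z^*$, then $\ell(z+\kappa)\ge2\ell(z)$ by (7). Moreover, if $\lambda e^{-\ell(y)}\le s<1$, then
$$z^*\le y\left(1+\frac{\lambda-1}{1-s}\right).$$
This is trivial for $y>z^*$. Otherwise it follows from $z^*=S(z^*)\le\lambda y+s(z^*-y)$.

(c) If $\mu>1$ and $\bar z=\kappa/(\mu-1)$, then for $0\le y\le\bar z$,
$$\ell(y)\le\varepsilon W(y),\qquad\text{where }W(y)=\exp\frac{I(y/\bar z)}{\mu-1}.$$
This is clear for $y<\kappa$. For $y=z+\kappa\le\bar z$, put $u=z/\bar z$, so that $\mu z=z+u\kappa$. On $[z,y)$ we have $(\ln W)'\ge v(u)/\kappa$. Therefore
$$W(z)+W(\mu z)\le W(y)\big(e^{-v(u)}+e^{-(1-u)v(u)}\big)=W(y).$$
By (7), $\ell(y)\le\ell(z)+\ell(\mu z)$. Both arguments on the right are at most $y-\kappa^2/\bar z$, so the estimate follows by induction in steps of length $\kappa^2/\bar z$.

(2) If $\hat\varepsilon\ge1$, monotonicity and part (1) give $1\le K^*\le1/(1-e^{-1})$, which suffices.

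Suppose $\hat\varepsilon\le1$, so that $\kappa\asymp\hat\varepsilon$, and let $r=\lceil\log_2(2\hat\varepsilon/\varepsilon)\rceil$. If $r\kappa\le z^*$, then (b) gives $\ell(r\kappa)\ge2\hat\varepsilon$. Taking $s=1/\lambda$ in (b), we see that in all cases $z^*\le(1+\lambda)r\kappa$. Also, $z^*\le1$.

Conversely, $z^*\ge\kappa$. If $\mu>1$, then $\bar z\ge\lambda^{-2}$, and (c) gives $\ell(y)\le\varepsilon e^{y/\kappa}$ for $y\le\bar z/2$. By (a),
$$z^*\ge\min\{\bar z/2,\ \kappa\ln(\hat\varepsilon/\varepsilon)\}.$$
Thus $z^*\asymp\min\{1,r\hat\varepsilon\}$, as claimed.

(3) Fix $c>0$, put $\hat\varepsilon=c/\ln(1/\varepsilon)$, and let $\varepsilon\to0$. Then $\kappa\sim\mu-1\sim\hat\varepsilon$ and $\bar z\to1$. By monotonicity, it is enough to show that eventually $z^*\ge1/K$ if $c>I(1/K)$, and $z^*<1/K$ if $c<I(1/K)$.

*Case $c>I(1/K)$, $K>1$.* By (c), $\ell(1/K)\le\varepsilon^{1-I(1/K)/c+o(1)}$. This is eventually less than $\hat\varepsilon$, and (a) applies.

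*Case $c>I(1)$, $K=1$.* By (c), eventually $\ell(\bar z)\le\varepsilon^\eta$ for some fixed $\eta>0$. Put $\bar y=\bar z+\kappa=\mu\bar z$. For $0<s\le\kappa$, equation (7) gives
$$\ell(\bar y-s)\le\ell(\bar z)+\ell(\bar y-\mu s).$$
Start at $s=\kappa/2$ and iterate $O(1/\hat\varepsilon)$ times, until $s\ge\kappa$. For $y=\bar z+\kappa/2$, this yields $\ell(y)=O(\varepsilon^\eta/\hat\varepsilon)=o(\hat\varepsilon^2)$. By (a), eventually
$$S(y)\ge\mu y-o(\hat\varepsilon^2)=y+\kappa+\tfrac12(\mu-1)\kappa-o(\hat\varepsilon^2)\ge y+\kappa .$$
Then (3) gives $S(y+\kappa)\ge\theta+S(y+\kappa)/\lambda$, that is, $S(y+\kappa)\ge1$. On the other hand, $\bar y=\theta/(\mu-1)=1-\hat\varepsilon+o(\hat\varepsilon)$, so $y+\kappa=\bar y+\kappa/2<1$. Hence $S(1)\ge1$ and $z^*\ge1$.

*Case $c<I(1/K)$.* Choose $z_1<1/K$ and $\eta\in(0,1)$ such that $w(u)=(1-\eta)v((1-\eta)u)$ satisfies $\int_0^{z_1}w>c$. Suppose that $z^*\ge1/K$ along a sequence $\varepsilon\to0$.

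Eventually $\ell(z_1)\le\hat\varepsilon^2$ along this sequence. Otherwise, $O(\ln(1/\hat\varepsilon))$ doublings in (b) would give $\ell(y)\ge2$ for some $y=z_1+o(1)$, and then (b) would give $z^*\le z_1+o(1)$. By (a), it follows that eventually $S(z)\ge z+(1-\eta)\kappa z$ on $[0,z_1]$.

Let $U(y)=\exp(\kappa^{-1}\int_0^yw)$. Uniformly for $z\in[0,z_1]$,
$$\frac{U(z)+U(z+(1-\eta)\kappa z)}{U(z+\kappa)}\longrightarrow e^{-w(z)}+e^{-(1-(1-\eta)z)w(z)}>1 .$$
So the ratio is eventually at least 1 on this interval. By (7) and induction in steps of length $\eta\kappa$, we get $\ell(y)\ge\varepsilon U(y)/U(\kappa)$ on $[0,z_1]$. Since $U(\kappa)=O(1)$ and $\int_0^{z_1}w>c$, this forces $\ell(z_1)\to\infty$, a contradiction. □

*Proof of Theorem 3.6.* (1) Let $A=\{1,\dots,m\}$, with $m\ge3$ and all inputs adjacent. For each ordered pair $b=(i,j)$ of distinct inputs, let $p_a(b)$ equal $\gamma$ if $a=i$, $\gamma\rho^2$ if $a=j$, and $\gamma\rho$ otherwise. Here $\gamma>0$ is small. Place the remaining probability, which does not depend on $a$, on an extra output.

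For distinct $a,a'$, only the output $(a,a')$ has likelihood ratio above $e^\varepsilon$. So the algorithm is $(\varepsilon,\delta)$-ADP with $\delta=\gamma(1-\rho)$. If it has an $(\varepsilon,\hat\delta)$-PrDP refinement, then for distinct $i,j,k$ and $b=(i,j)$, Lemma 3.4 gives
$$\delta\le H(i,j,b)\le\theta V(i,j,b)+V(i,k,b)+V(k,j,b).$$
Averaging over $i,j,k$ yields $\delta\le\big(\theta+\frac2{m-2}\big)\hat\delta$. Now take $m$ large.

(2) Let $P=\lfloor\hat\varepsilon^{-1/2}\rfloor\ge5$ and $Z=\sum_{k=0}^rP^k$. Take a rooted tree with levels $0,\dots,r$ in which each inner node has $J$ children. Below, $o(1)$ refers to $J\to\infty$ with $P$ and $r$ fixed.

*The algorithm.* Assign a block of $P^kJ^{r-k}$ coordinates to each node of level $k$. There are $m=J^rZ$ coordinates, and level $k$ has a fraction $P^k/Z$ of them. For $y\in\{0,1\}^m$, let $x_u\in\{0,1\}$ be the parity of $y$ on the block of node $u$.

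On $\mathbb R/P\mathbb Z$, let $\phi(t)=(1-\frac12\operatorname{dist}(t,[0,1]))_+$. A *shift* $s$ assigns to each inner node $u$ of level $k$ an element $s_u$ of $C_k=2^{k+1-r}\mathbb Z/P\mathbb Z$. Put $F_u=x_u$ at the leaves. At the inner nodes, put
$$t_u=s_u+\sum_{u'\text{ child of }u}F_{u'},\qquad F_u=x_u\phi(t_u).$$
By induction, $F_u\in2^{k-r}\mathbb Z$ and $t_u\in C_k$ at level $k$. Write $F(y,s)$ for the value at the root. For each $y$, the map $s\mapsto t$ is a bijection. So for uniform $(y,s)$, all the variables $x_u$ and $t_u$ are independent and uniform.

The outputs are the $N$ pairs $(\sigma,s)$, where $\sigma$ is an isometry of the cube and $s$ is a shift. For $0<\gamma\le1$, set
$$p_a(\sigma,s)=\gamma e^{-2\hat\varepsilon F(\sigma a,s)}/N .$$
The remaining probability again does not depend on $a$ and goes to an extra output.

*The ADP guarantee.* An *arc* is a triple $(y,y',s)$ in which $y,y'$ differ in exactly one coordinate. Its node and level are those of that coordinate. Along an arc of level $r$, $F$ changes by at most $2^{-r}\le\varepsilon/(2\hat\varepsilon)$.

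For uniform $t\in C_k$ and any multiple $g$ of $2^{k+1-r}$,
$$\mathbb E\,\phi(t)=3/P,\qquad\mathbb E\,|\phi(t+g)-\phi(t)|\le2|g|/P .$$
Along a uniform arc at an inner node $u$ of level $k$, the mean absolute change in $F_u$ is therefore $3/P$. Each passage to a parent multiplies this mean by at most $1/P$, since the parent's parity is 1 with probability $1/2$. So the mean absolute change in $F$ is at most $3P^{-k-1}$.

For $a,a'$ at distance 1 and uniform $(\sigma,s)$, the arc $(\sigma a,\sigma a',s)$ is uniform. Arcs of level $r$ contribute nothing to the sum defining ADP. Hence the algorithm is $(\varepsilon,\delta)$-ADP with
$$\delta=\gamma\sum_{k<r}\frac{P^k}{Z}\cdot2\hat\varepsilon\cdot3P^{-k-1}=\frac{6\gamma\hat\varepsilon r}{PZ}.$$

*Refinements.* Suppose there is an $(\hat\varepsilon,\hat\delta)$-PrDP refinement. Put
$$\tilde H(y,y',s)=\frac N\gamma\,\mathbb E_\sigma H\big(\sigma^{-1}y,\sigma^{-1}y',(\sigma,s)\big),$$
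and define $\tilde V$ in the same way. These functions satisfy $0\le\tilde H\le\tilde V\le1$ and the path inequality of Lemma 3.4(3).

Call an arc at $u$ *full* if $u$ is a leaf or $t_u\in[0,1)$. Along a full arc, $F_u$ moves between 0 and 1. Let $H_k$ be the mean of $\tilde H$ over full arcs of level $k$, and let $V_k$ be the mean of $\tilde V$ over all arcs of level $k$. Lemma 3.4(1) and (2) give
$$H_0\ge\theta/2,\qquad H_r\le V_r,\qquad\sum_{k=0}^rP^kV_k\le Z\hat\delta/\gamma.\tag{8}$$
For the first inequality, note that $F$ goes from 0 to 1 on half of the full arcs at the root. We claim that for $k<r$,
$$H_k\le2V_k+PH_{k+1}+o(1),\tag{9}$$
uniformly in $\gamma$ and in the refinement.

Fix a node $u$ of level $k$. Divide the pairs $(y,s)$ into $2P$ equal *cells* according to $x_u$ and the integer part of $t_u$. A full arc at a child of $u$ is an *up step* if it raises $t_u$ by 1, and a *down step* if it lowers $t_u$ by 1. These arcs fall into $4P$ equal *classes* according to their starting cell and direction.

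At a uniform point of a cell, the number of children permitting a step in a given direction is binomial. Its mean is $J/(2P)$, or $J/2$ if the children are leaves, and its ratio to its mean tends to 1 in $L^1$. Consequently, a uniformly chosen available step is within $o(1)$, in total variation, of uniform on its class. Its endpoint is likewise within $o(1)$ of uniform on the next cell.

Take a uniform full arc $(y,y',s)$ at $u$ and an independent uniform integer $T\in(-P/2,P/2]$. From $y$, make $|T|$ random steps, up if $T>0$ and down if $T<0$. Flip the coordinate in which $y$ and $y'$ differ, and then undo the steps in reverse order. This is a path from $y$ to $y'$ with at most $P+1$ arcs. The construction fails with probability $o(1)$, in which case we use $\tilde H\le1$. Apply Lemma 3.4(3) to the path and take expectations. There are three contributions.

- The first term has coefficient at most $P\hat\varepsilon$. A fraction $1/P$ of the arcs at $u$ are full, and $P^2\hat\varepsilon\le1$. So this term contributes at most the mean of $\tilde V$ at $u$.
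- The middle arc is within $o(1)$ of a uniform arc at $u$, because $T$ is uniform modulo $P$. It contributes at most the same mean, plus $o(1)$.
- Given $T$ and the initial parity $x_u$, the other arcs lie in distinct, determined classes, and each is within $o(1)$ of uniform on its class. A given class occurs for at most one sign of $T$ and one initial parity, hence with probability at most $1/4$. As there are $4P$ classes, these arcs contribute at most $P$ times the mean of $\tilde H$ over full arcs at children of $u$, plus $o(1)$.

Averaging over $u$ proves (9). Iterating (9) and using (8), we get
$$\frac\theta2\le2\sum_{k=0}^rP^kV_k+o(1)\le\frac{12\hat\varepsilon r}{P}\cdot\frac{\hat\delta}{\delta}+o(1).$$
Since $\hat\varepsilon\le1/25$, we have $\theta\ge0.98\,\hat\varepsilon$ and $P\ge\frac56\hat\varepsilon^{-1/2}$. For a sufficiently large fixed $J$, it follows that $\hat\delta>\delta/(30r\sqrt{\hat\varepsilon})$. Varying $\gamma$ covers every sufficiently small $\delta$. □
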